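\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tL}{\widetilde{L}_2}
\newcommand{\hu}{\hat{u}}
\newcommand{\hw}{\hat{\omega}}
\newcommand{\av}[1]{\langle #1\rangle}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{exmp}{Example}

\title{Minimax Reformulation of Bilevel Optimization\\ with an Arbitrary Inner Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Penalty methods turn a bilevel problem into a minimax problem and are routinely applied to neural networks. The proofs that they follow the hyper-gradient, however, need an inner problem that is strongly convex or satisfies a similar regularity condition. We show that no such condition is needed once the inner problem receives an arbitrarily small random weight decay. The inner objective may be any continuous function on any compact set, provided that it depends smoothly on the outer variable. Although the inner minimizer may jump, the expected outer objective has a Lipschitz gradient, and the minimax problem with penalty $\alpha$ reproduces its value and its gradient up to $O(1/\alpha)$. The constants are polynomial and sharp: no randomized inner response of the same accuracy is smoother by more than an absolute factor. We also give an algorithm that finds an $\epsilon$-stationary point with $\widetilde O(\epsilon^{-4})$ calls to an approximate global inner solver, independently of the number of outer variables.
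\end{abstract}

\section{Introduction}

Hyper-parameter tuning, data reweighting and meta-learning all choose a variable $\lambda$ so that a model trained under $\lambda$ performs well. With outer loss $L_1$, inner loss $L_2$ and model set $U\subset\R^d$, the task is
\begin{equation}\label{P:bilevel}
\min_{\lambda\in\R^p}\ \cL^\circ(\lambda)=L_1(u^\circ(\lambda),\lambda)
\qquad\text{s.t.}\qquad u^\circ(\lambda)\in\arg\min_{u\in U}L_2(u,\lambda).
\end{equation}
Wang, Pan, Pi and Zhang \cite{wang} propose to solve
\begin{equation}\label{P:minimax}
\min_{\lambda,\,\omega}\ \max_{u}\ L_1(\omega,\lambda)+\alpha\bigl(L_2(\omega,\lambda)-L_2(u,\lambda)\bigr)
\end{equation}
instead. This requires two copies of the model and no Hessians. For a strongly convex $L_2$ with a Lipschitz Hessian, they prove that \eqref{P:minimax} approximates $\cL^\circ$ in value and in gradient up to $O(1/\alpha)$, and that its smoothness in $\lambda$ does not degrade as $\alpha$ grows. Their stated aim is general bilevel optimization, and their experiments train neural networks. Three obstacles separate the theorem from that aim.
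\begin{enumerate}
\item The minimizer of a general inner problem jumps as $\lambda$ varies, so $\cL^\circ$ can be discontinuous.
\item Even with a unique minimizer, the necessary penalty can be doubly exponential in $d$ (Example~\ref{ex:penalty}).
\item Implicit differentiation describes one basin of $L_2$. It does not detect that changing $\lambda$ favors another.
\end{enumerate}
We remove all three with one modification of the inner problem:
\begin{center}
\emph{Train with a small weight decay whose center and strength are both random.}
\end{center}
This uses $d+1$ random numbers and adds no noise to $\lambda$. It nevertheless makes the expected outer loss smooth in every direction of $\lambda$, and all three conclusions of \cite{wang} then hold without convexity or smoothness of $L_2$ in $u$.

\textbf{Related work.}
The value-function penalty goes back to \cite{yezhu}. First-order methods based on it were developed in \cite{kwon23,shen,wang,chenma}. For strongly convex inner problems, the optimal dependence on the accuracy is now known: $\epsilon^{-2}$ with exact gradients, up to logarithms \cite{chenma,chenji}, and $\epsilon^{-6}$ with stochastic gradients \cite{gu,panyang}.

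Beyond strong convexity, hyper-gradient guarantees have relied on a proximal error bound \cite{kwon24}, a Polyak--{\L}ojasiewicz condition \cite{chenxu}, uniform convexity \cite{wu}, or a Morse condition at every $\lambda$ \cite{bolteM}. Without such conditions, \eqref{P:bilevel} is intractable as stated \cite{chenxu,bolteH}, so some relaxation is necessary. One approach seeks approximate KKT points of a constrained reformulation \cite{lumei,alcantara}. Another smooths in $\lambda$ and estimates gradients from function values \cite{jiang}, at a cost that grows with $p$. A third uses a Gibbs distribution in place of the minimizer \cite{masiha}, and so requires a sampler.

Random linear perturbations are the closest precedent for our approach. Berthet et al.\ \cite{berthet} use them to smooth a linear optimization problem in its cost vector. In that setting the parameter and the noise enter in the same way, and smoothness follows from convolution. Direct loss minimization \cite{mcallester,lorberbom} obtains the gradient of an expected loss over a finite set as a limit of penalized differences, without a rate that is uniform over instances. In online learning, \cite{agarwal,suggala} show that a random linear term makes the minimizer of a nonconvex function stable in expectation. Their stability already gives a Lipschitz outer objective and a value bound like \eqref{eq:value} below, with other dimension factors. Our main contribution is the next order of regularity, which is the order that gradient methods need. It is false for a random linear term alone (Example~\ref{ex:both}).

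\subsection{Contributions}
\begin{itemize}
\item We prove that the perturbed bilevel problem is smooth, and that it agrees with its minimax reformulation in value and in gradient, for an arbitrary inner problem (Theorem~\ref{thm:main}). To our knowledge, this is the first uniform guarantee for the gradient that needs no growth, nondegeneracy or constraint qualification at the inner level.
\item We prove that these bounds are sharp, and that the perturbation achieves the best tradeoff between inner accuracy and outer smoothness among all randomized inner responses (Theorem~\ref{thm:lower}).
\item We find an $\epsilon$-stationary point with $O(\epsilon^{-5})$ approximate inner solves using the plain minimax gradient, and with $\widetilde O(\epsilon^{-4})$ using an estimator that locates the jumps by bisection (Theorems~\ref{thm:one} and~\ref{thm:multi}). Neither count depends on $p$.
\end{itemize}
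The algorithms are reductions from bilevel optimization to approximate global training. They do not make nonconvex training itself tractable.

\section{Proposed Problem and Method}

Let $\cK=-\cK$ be a known compact convex set containing $U$, scaled so that $\max_{u\in\cK}\|u\|=1$. Define its support function and its Gaussian width by
\[
h(z)=\max_{u\in\cK}z\cdot u,\qquad w=\bigl(\E\,h(z)^2\bigr)^{1/2},\qquad z\sim N(0,I_d).
\]
Then $1\le w\le\sqrt d$. The Euclidean ball has $w^2=d$, and the $\ell_1$ ball has $w^2=O(\log 2d)$. All norms are Euclidean or operator norms.

\begin{assumption}\label{as:main}
The set $U\subseteq\cK$ is nonempty and compact. Moreover:
\begin{itemize}
\item[(1)] $L_1$ is $C^2$ near $\cK\times\R^p$, with $\|\nabla L_1\|\le1$ and $\|\nabla^2L_1\|\le1$ on $\cK\times\R^p$.
\item[(2)] $L_2:U\times\R^p\to\R$ is continuous in $u$ and $C^2$ in $\lambda$. For each $\lambda$, the maps $\nabla_\lambda L_2(\cdot,\lambda)$ and $\nabla^2_\lambda L_2(\cdot,\lambda)$ are $1$-Lipschitz on $U$.
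\end{itemize}
\end{assumption}
Other constants reduce to $1$ after dividing both losses by the largest of them. The set $U$ may be discrete, and adding any continuous function of $u$ to $L_2$ preserves the assumption. For example, (2) holds for data hyper-cleaning, $L_2=\frac1p\sum_i\operatorname{sigmoid}(\lambda_i)\ell_i(u)$, with any $1$-Lipschitz losses $\ell_i$. It also holds for per-parameter weight decay, $L_2=\ell(u)+\frac12\sum_i\lambda_iu_i^2$, with any continuous $\ell$.

Choose a perturbation level $\mu\in(0,1]$ and set
\[
\kappa=1/\mu,\qquad \tau=\mu w,\qquad \gamma=2\mu w^2.
\]
Draw $s\sim\mathrm{Unif}[\mu,2\mu]$ and $\xi\sim N(0,\tau^2I_d)$ independently, and let
\begin{equation}\label{eq:perturb}
\tL(u,\lambda)=L_2(u,\lambda)+\tfrac s2\|u\|^2-\xi\cdot u .
\end{equation}
Up to a constant, the added term is $\frac s2\|u-\xi/s\|^2$. It does not in general make $\tL$ convex.

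For $\sigma\in[0,1]$, let $u^\sigma(\lambda)$ minimize $\tL+\sigma L_1$ over $U$. The negative of the optimal value is convex in $\xi$, and every minimizer is a subgradient of it. Hence $u^\sigma(\lambda)$ is almost surely unique for each $(\lambda,\sigma)$. For $\alpha\ge1$, write $u^*=u^0$ and $\omega^*=u^{1/\alpha}$, and define
\begin{gather*}
L^\alpha(u,\omega,\lambda)=L_1(\omega,\lambda)+\alpha\bigl(\tL(\omega,\lambda)-\tL(u,\lambda)\bigr),\\
\cL(\lambda)=\E\,L_1(u^*(\lambda),\lambda),\qquad
\Gamma^\alpha(\lambda)=\E\min_{\omega\in U}\max_{u\in U}L^\alpha(u,\omega,\lambda).
\end{gather*}

\begin{thm}[Equivalence for arbitrary inner problems]\label{thm:main}
Under Assumption~\ref{as:main}, for every $\alpha\ge1$, the functions $\cL$ and $\Gamma^\alpha$ are differentiable and their gradients are $16\kappa^2$-Lipschitz. For every $\lambda$ we have $\|\nabla\cL(\lambda)\|\le2\kappa$ and
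\begin{subequations}
\begin{align}
0\le\cL(\lambda)-\Gamma^\alpha(\lambda)&\le\frac{\kappa}{2\alpha},\label{eq:value}\\
\|\nabla\cL(\lambda)-\nabla\Gamma^\alpha(\lambda)\|&\le\frac{23\kappa^2}{\alpha},\label{eq:grad}\\
\nabla\Gamma^\alpha(\lambda)&=\E\,\nabla_\lambda L^\alpha(u^*,\omega^*,\lambda).\label{eq:danskin}
\end{align}
\end{subequations}
\end{thm}
The proof is in Appendix~\ref{app:main}. Its main task is to bound a third cumulant of a Gibbs measure uniformly as the temperature tends to zero. An identity for triples of points writes the singular part of this cumulant as a quadratic form in the Hessian of $L_1$. The same form with the identity matrix is, up to a controlled error, a derivative in $s$ of a bounded quantity. Averaging over $s$ therefore bounds it.

The next statement relates $\cL$ to the original problem.

\begin{prop}[Fidelity]\label{prop:fid}
Suppose that Assumption~\ref{as:main} holds.
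\begin{itemize}
\item[(i)] For every $\lambda$, $\E L_2(u^*,\lambda)\le\min_UL_2(\cdot,\lambda)+\gamma$. If in addition $\|u-u^\circ\|^r\le M(L_2(u,\lambda)-L_2(u^\circ,\lambda))$ on $U$ for some $r\ge1$, then $|\cL(\lambda)-\cL^\circ(\lambda)|\le(M\gamma)^{1/r}$.
\item[(ii)] Suppose that $L_2(\cdot,\bar\lambda)$ has a unique minimizer $\bar u$, that $\bar u$ is interior to $U$, and that $L_2$ is $C^2$ near $(\bar u,\bar\lambda)$ with $\nabla_u^2L_2(\bar u,\bar\lambda)\succ0$. Then $\nabla\cL(\lambda)\to\nabla\cL^\circ(\bar\lambda)$ as $(\lambda,\mu)\to(\bar\lambda,0)$.
\end{itemize}
\end{prop}
Thus $\gamma$ is the training error that we allow, and $\kappa=2w^2/\gamma$. One may ask whether another way of spending this error gives a smoother problem. A \emph{response rule} $Q$ assigns a probability measure $Q_g$ on $U$ to each continuous $g:U\to\R$. It is \emph{$\gamma$-accurate} if $\int g\,dQ_g\le\min_Ug+\gamma$ for all $g$. Its outer objective is $\cL^Q(\lambda)=\int L_1(\cdot,\lambda)\,dQ_{L_2(\cdot,\lambda)}$.

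\begin{thm}[Optimality]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $U\subseteq\cK$ consist of $2^n\ge2$ points at mutual distance at least $1/2$, and let $Q$ be any $\gamma$-accurate rule. Then some instance with $p=1$ satisfies Assumption~\ref{as:main} and
\[
\operatorname{Lip}(\cL^Q)\ge cn/\gamma,\qquad \operatorname{Lip}(\nabla\cL^Q)\ge cn^2/\gamma^2,
\]
where the second constant is infinite if $\cL^Q$ is not differentiable. For the rule given by \eqref{eq:perturb}, the same instance satisfies
\[
\liminf_{\alpha\to\infty}\alpha\sup_\lambda|\cL-\Gamma^\alpha|\ge\frac{cn}{2\gamma},\qquad
\liminf_{\alpha\to\infty}\alpha\sup_\lambda|\nabla\cL-\nabla\Gamma^\alpha|\ge\frac{cn^2}{2\gamma^2}.
\]
\end{thm}
In the Euclidean ball, a volume argument allows $n=d$. In the $\ell_1$ ball, the vertices allow $n=\lfloor\log_22d\rfloor$. In both cases $n/\gamma=\Omega(\kappa)$, so Theorem~\ref{thm:main} is sharp in every dimension. In particular, no response rule avoids the factor $w^2$ in $\kappa$.

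Theorem~\ref{thm:main} suggests Algorithm~\ref{alg:main}. We specify its two gradient estimators in Section~\ref{sec:analysis}.

\begin{algorithm}[ht]
\caption{Minimax descent with random weight decay}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} initial point $\lambda_0$, level $\mu$, penalty $\alpha$, step size $\eta$, horizon $T$
\FOR{$t=0,\dots,T-1$}
\STATE With fresh randomness, compute an estimate $G_t$ at $\lambda_t$ by \eqref{eq:one} or by Algorithm~\ref{alg:multi}
\STATE $\lambda_{t+1}=\lambda_t-\eta G_t$
\ENDFOR
\STATE \textbf{Output:} $\hat\lambda$, chosen uniformly from $\lambda_0,\dots,\lambda_{T-1}$
\end{algorithmic}
\end{algorithm}

\textbf{Comparison with existing algorithms.}
With estimator \eqref{eq:one}, the outer update is that of \cite{wang,kwon23}, applied to a freshly perturbed inner loss. In the strongly convex theory, this update is a cheap substitute for implicit differentiation. Here the two differ even as $\alpha\to\infty$. With probability of order $1/\alpha$, the two copies can fall into different basins and contribute a term of order $\alpha$. These events carry the part of $\nabla\cL$ that comes from jumps, which implicit differentiation omits (Example~\ref{ex:implicit}).

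\subsection{Stochastic Extension}
Suppose that $(L_1,L_2)$ depends on a random task or data set, and that every realization satisfies Assumption~\ref{as:main}. Include this randomness in the expectations defining $\cL$ and $\Gamma^\alpha$, which we assume are finite. The bounds of Theorem~\ref{thm:main}, and the bias and moment bounds below, are uniform over instances and survive averaging. The convergence theorems therefore hold unchanged when each outer step draws one new task.

\section{Preliminaries and Theoretical Analysis}\label{sec:analysis}

Throughout this section, Assumption~\ref{as:main} holds, $\cL(\lambda_0)-\inf\cL\le\Delta$ with $\Delta\ge1$, and $\epsilon\in(0,1]$. We set
\[
\alpha=80\kappa^2/\epsilon,\qquad \zeta=\alpha^{-4}.
\]
\begin{defi}
A \emph{training run} takes $(\lambda,\xi,s,\sigma)$ with $\sigma\in\{0,1/\alpha\}$. It returns a point of $U$ that minimizes $\tL+\sigma L_1$ up to additive error $\zeta$, together with the value at that point. The solver may be any fixed measurable map with this property. We write $\hu$ for its output when $\sigma=0$, and $\hw$ when $\sigma=1/\alpha$.
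\end{defi}
\begin{defi}
A random point $\hat\lambda$ is \emph{$\epsilon$-stationary} if $\E\|\nabla\cL(\hat\lambda)\|^2\le\epsilon^2$.
\end{defi}
We ask the solver only for a small objective gap. This suffices because the perturbed problem always has quadratic growth in the mean.

\begin{lem}\label{lem:growth}
Fix $\lambda$ and $\sigma$. Let $v=v(\xi,s)\in U$ be measurable, with expected optimality gap $\bar\zeta$ for $\tL+\sigma L_1$. Then $(\E\|v-u^\sigma\|)^2\le8\pi\kappa\bar\zeta$.
\end{lem}

\subsection{One-stage Estimator}
Draw $(\xi,s)$, perform two training runs with this same perturbation, and return
\begin{equation}\label{eq:one}
G=\nabla_\lambda L_1(\hw,\lambda)+\alpha\bigl(\nabla_\lambda L_2(\hw,\lambda)-\nabla_\lambda L_2(\hu,\lambda)\bigr).
\end{equation}
\begin{prop}\label{prop:one}
Estimator \eqref{eq:one} satisfies $\|\E G-\nabla\cL(\lambda)\|\le\epsilon/2$ and $\E\|G\|^2\le S_1:=146\kappa\alpha$.
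\end{prop}
\begin{thm}\label{thm:one}
With estimator \eqref{eq:one}, $\eta=\epsilon^2/(64\kappa^2S_1)$ and $T=\lceil4\Delta/(\eta\epsilon^2)\rceil$, Algorithm~\ref{alg:main} returns an $\epsilon$-stationary point after $O(\Delta\kappa^5\epsilon^{-5})$ training runs.
\end{thm}

\subsection{Multi-stage Estimator}
The second moment of \eqref{eq:one} grows with $\alpha$ because jumps are rare. We can search for them instead of waiting for them. For independent $z,z'\sim N(0,I_d)$, put
\[
\xi_\theta=\tau(z\cos\theta+z'\sin\theta),\qquad z_\theta=-z\sin\theta+z'\cos\theta,\qquad R=\tau\bigl(w+h(z)+h(z')\bigr).
\]
This is the Gaussian rotation of Maurey and Pisier \cite{pisier}. For each $\theta$, the vector $\xi_\theta$ has the law of $\xi$ and is independent of $z_\theta\sim N(0,I_d)$. Along the circle, a jump of the minimizer appears as a kink of the optimal value. We sample $\theta$ according to second differences of this value. These differences telescope, so the sampling can be done by bisection.

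Let $N$ be the power of two in $(\pi\alpha\tau/2,\pi\alpha\tau]$, and let $\delta=2\pi/N$. For $j\in\mathbb Z$, let $-\hat\phi_j$ be the value returned by the training run at $(\lambda,\xi_{j\delta},s,0)$. Define
\[
M_j=\hat\phi_{j+1}-\hat\phi_{j-1}+3R\delta^2j,\qquad a_j=M_{j+1}-M_j .
\]
Appendix~\ref{app:alg} shows that $a_j>0$. By periodicity, $M_N=M_0+3R\delta^2N$. Let $c_0>0.31$ be the probability that a standard normal variable has absolute value at least $1$.

\begin{algorithm}[ht]
\caption{Multi-stage gradient estimator at $\lambda$}\label{alg:multi}
\begin{algorithmic}[1]
\STATE Draw $s,z,z'$. Compute $M_0$ and draw $m$ uniformly from $[M_0,M_N)$
\STATE In $\log_2N$ bisection stages, find $j$ with $M_j\le m<M_{j+1}$
\STATE Draw $\theta$ uniformly from $[j\delta,(j+1)\delta)$
\STATE Train $\hu$ and $\hw$ at $(\xi_\theta,s)$. Train $\hw_0$ at $(\xi_0,s)$ with $\sigma=1/\alpha$
\STATE Set $B=1$ if $|z_\theta\cdot(\hw-\hu)|\ge\|\hw-\hu\|$, and $B=0$ otherwise
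\STATE \textbf{Output:} $G=\nabla_\lambda L_1(\hw_0,\lambda)+\dfrac{3R\delta^2}{a_j}\,\dfrac{B}{c_0}\,\alpha\bigl(\nabla_\lambda L_2(\hw,\lambda)-\nabla_\lambda L_2(\hu,\lambda)\bigr)$
\end{algorithmic}
\end{algorithm}

\begin{prop}\label{prop:multi}
Algorithm~\ref{alg:multi} uses at most $2\log_2N+5$ training runs. Its output has the same mean as \eqref{eq:one}, and $\E\|G\|^2\le S_2:=(500\kappa)^2$.
\end{prop}
\begin{thm}\label{thm:multi}
With Algorithm~\ref{alg:multi} as the estimator, $\eta=\epsilon^2/(64\kappa^2S_2)$ and $T=\lceil4\Delta/(\eta\epsilon^2)\rceil$, Algorithm~\ref{alg:main} returns an $\epsilon$-stationary point after
\[
O\bigl(\Delta\kappa^4\epsilon^{-4}\log(2\kappa w/\epsilon)\bigr)
\]
training runs. Apart from the memory of the solver, it stores $O(d+p)$ numbers.
\end{thm}
When the training runs are tractable, so is the whole method. For instance, if both losses are quadratic in $u$, possibly indefinite, and $U$ is a ball, then each run is a trust-region subproblem. The convex case gives a purely first-order bound.

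\begin{cor}\label{cor:convex}
Suppose also that $U$ is convex and that each $L_2(\cdot,\lambda)$ is convex with a $1$-Lipschitz gradient. Then an $\epsilon$-stationary point can be found with $\widetilde O(\Delta\kappa^{9/2}\epsilon^{-4})$ first-order oracle calls and projections onto $U$.
\end{cor}
The corollary needs no strong convexity, Lipschitz Hessian in $u$, or strict complementarity.

\section{Examples}
We report no numerical experiments. The following instances satisfy Assumption~\ref{as:main} and show the role of each ingredient.

\begin{exmp}[The unperturbed penalty has no polynomial rate]\label{ex:penalty}
On the unit ball, let $L_1=u_1$ and $L_2=\sum_{i<d}(u_{i+1}-u_i^2)^2+u_d^2$. The unique minimizer is $0$, so $\cL^\circ=0$. At $u_i=(-1/2)^{2^{i-1}}$ we have $L_1=-1/2$ and $L_2=2^{-2^d}$. The value of \eqref{P:minimax} is therefore at most $-1/4$ whenever $\alpha\le2^{2^d-2}$.
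\end{exmp}

\begin{exmp}[Both random terms are needed]\label{ex:both}
Let $U=\{\pm1\}$, $L_1=u$ and $L_2=\lambda u$. Without $\xi$, the outer objective is $-\operatorname{sign}\lambda$ for every $s$. Next let $U=\{-1,0,1\}$, $L_1=u^2/2$ and $L_2=\lambda u^2/2$, and keep $\xi$ random but fix $s$. The outer objective is $\frac12\Pr(|\xi|>(\lambda+s)/2)$. At $\lambda=-s$, its left derivative is $0$ and its right derivative is $-1/(2\sqrt{2\pi}\tau)$.
\end{exmp}

\begin{exmp}[Differentiating the minimizer gives the wrong gradient]\label{ex:implicit}
In the first instance of Example~\ref{ex:both}, the full perturbation gives $u^*=\operatorname{sign}(\xi-\lambda)$. Its derivative in $\lambda$ is almost surely zero, so differentiating through it returns $0$. The true derivative is $\cL'(0)=-\sqrt{2/\pi}/\tau$, and the expected minimax gradient converges to it by Theorem~\ref{thm:main}.
\end{exmp}

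\section{Conclusion}
After a small random weight decay, the minimax reformulation follows the hyper-gradient for every inner problem with a smooth dependence on $\lambda$. The resulting smoothness is the best that any inner response of equal accuracy can offer, and stationary points can be found with a number of training runs independent of $p$. We do not know whether the exponent $4$ in Theorem~\ref{thm:multi} is optimal. Feasible sets that move with $\lambda$, and solvers that return only local minimizers, remain open.

\appendix

\section{Lemmas and Proof of Theorem~\ref{thm:main}}\label{app:main}

We use three standard facts about $\xi\sim N(0,\tau^2I)$; see \cite{blm}.
\begin{itemize}
\item \emph{Integration by parts.} We have $\E\operatorname{div}X=\tau^{-2}\E[\xi\cdot X]$ for a locally Lipschitz vector field $X$ such that $X$ and its derivative grow at most polynomially.
\item \emph{Poincar\'e inequality.} A $1$-Lipschitz function of $\xi$ has variance at most $\tau^2$.
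\item \emph{Sudakov--Fernique inequality.} If $\Psi:\cK\to\R^d$ is $1$-Lipschitz, then $\E\max_{u\in\cK}\xi\cdot\Psi(u)\le\E h(\xi)$.
\end{itemize}
Recall that $\kappa=w/\tau\ge1$ and $\E h(\xi)^2=\tau^2w^2$.

We replace the minimum by a soft minimum, prove bounds that do not depend on the temperature, and pass to the limit. Fix a dense sequence $v_1,v_2,\dots$ in $U$, with repetitions allowed, and an integer $\beta\ge1$. For $g:U\to\R$, the Gibbs measure gives to $v_i$, $i\le\beta$, a weight proportional to
\[
\exp\bigl(-\beta\,[\,g(v_i)+\tfrac s2\|v_i\|^2-\xi\cdot v_i\,]\bigr).
\]
Brackets $\av{\cdot}$ denote the average over independent samples $x_1,x_2,x_3$ from this measure. We write $f_i=f(x_i)$ and $\bar f=f-\av f$. Define the symmetric multilinear forms
\[
\cE(f,f')=\beta\,\E\av{\bar f\,\bar f'}=\tfrac\beta2\,\E\av{(f_1-f_2)(f'_1-f'_2)},\qquad
\cT(f,f',k)=\beta^2\,\E\av{\bar f\,\bar f'\,\bar k}.
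\]
Here $f'$ denotes a second function. Replacing $g$ by $g+tk$ and differentiating at $t=0$ gives
\begin{equation}\label{eq:rules}
\tfrac{d}{dt}\E\av f=-\cE(f,k),\qquad \tfrac d{dt}\cE(f,f')=-\cT(f,f',k),
\end{equation}
and, for any function $A=A(x_1,x_2)$,
\begin{equation}\label{eq:replica}
\tfrac d{dt}\av A=\beta\av{A\,(2k_3-k_1-k_2)}.
\end{equation}
For fixed $\beta$, Gibbs averages are finite sums whose derivatives are bounded uniformly in $(\xi,s)$. This justifies every differentiation under $\E$ below.

Call $k$ \emph{regular} if it is $C^2$ near $\cK$, with $\|\nabla k\|\le1$ and $\|\nabla^2k\|\le1$ on $\cK$. Both $L_1(\cdot,\lambda)$ and $\frac12\|u\|^2$ are regular. Part (i) of the next lemma is a familiar type of estimate; compare \cite{abernethy,eldan}.

\begin{lem}\label{lem:second}
Fix $g$ and $s$, and let $D(\xi)=\frac\beta2\av{\|x_1-x_2\|^2}$.
\begin{itemize}
\item[(i)] $\E_\xi D\le\kappa$. Hence $|\cE(f,f')|\le\kappa$ for all $1$-Lipschitz $f,f'$.
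\item[(ii)] If $k$ is regular and $Z(\xi)=\max_{u\in\cK}|\xi\cdot\nabla k(u)|$, then $\tau^{-2}\E_\xi[ZD]\le5\kappa^2$.
\end{itemize}
\end{lem}
\begin{proof}
Let $m(\xi)=\av{x_1}\in\cK$. Its Jacobian is $\beta$ times the Gibbs covariance matrix, so $D=\operatorname{div}m$. Integration by parts gives $\E D=\tau^{-2}\E[\xi\cdot m]\le w/\tau$, which proves (i).

For (ii), put $X_u=\xi\cdot(\nabla k(u)-\nabla k(0))$. Since $X_0=0$,
\[
Z\le|\xi\cdot\nabla k(0)|+\max_uX_u+\max_u(-X_u).
\]
The Sudakov--Fernique inequality gives $\E Z\le\tau+2\tau w$. The function $Z$ is $1$-Lipschitz, so $(\E Z^2)^{1/2}\le2\tau+2\tau w\le4\tau w$. Integration by parts for the field $Zm$, followed by Cauchy--Schwarz, gives
\[
\E[ZD]=\tau^{-2}\E[Z\,\xi\cdot m]-\E[\nabla Z\cdot m]\le4w^2+1\le5w^2.\qedhere
\]
\end{proof}

The next identity supplies the sign that a third cumulant lacks. The averages of derivatives in it are those of Kergin interpolation \cite{kergin}.

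\begin{lem}[Three-point identity]\label{lem:triangle}
Let $k$ be $C^2$ near $\cK$, let $x_1,x_2,x_3\in\cK$, and let $f_1,f_2,f_3\in\R$. For $\{i,j,l\}=\{1,2,3\}$, define
\[
q_{ij}=\int_0^1\nabla k((1-t)x_i+tx_j)\,dt,\qquad W_{ij}=2k_l-k_i-k_j-q_{ij}\cdot(2x_l-x_i-x_j).
\]
Let $H$ be the mean of $\nabla^2k(t_1x_1+t_2x_2+t_3x_3)$ over $t$ uniform in the probability simplex. Then
\[
\sum_{i<j}(f_i-f_j)^2W_{ij}=y^\top Hy,\qquad\text{where } y=(f_3-f_1)(x_2-x_1)-(f_2-f_1)(x_3-x_1).
\]
\end{lem}
\begin{proof}
Put $e=x_2-x_1$, $e'=x_3-x_1$ and $\psi(a,b)=k(x_1+ae+be')$. Since $q_{12}\cdot e=k_2-k_1$,
\[
W_{12}=2(k_3-k_1)-2q_{12}\cdot e'=2\int_0^1\psi_b(0,b)\,db-2\int_0^1\psi_b(a,0)\,da .
\]
On the triangle $\{a,b\ge0,\ a+b\le1\}$, integrate $\psi_{bb}$ first in $b$ and $\psi_{ab}$ first in $a$. The terms on the hypotenuse cancel in the difference. As the triangle has area $1/2$,
\[
W_{12}=2\iint(\psi_{bb}-\psi_{ab})=(x_3-x_1)^\top H(x_3-x_2).
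\]
The matrix $H$ is invariant under permutations of the three points. Therefore
\[
W_{12}=e'^\top H(e'-e),\qquad W_{13}=e^\top H(e-e'),\qquad W_{23}=e^\top He'.
\]
With $A=f_2-f_1$ and $A'=f_3-f_1$, expanding gives
\[
A^2W_{12}+A'^2W_{13}+(A-A')^2W_{23}=(A'e-Ae')^\top H(A'e-Ae').\qedhere
\]
\end{proof}

\begin{lem}[Third cumulant bound]\label{lem:third}
Let $f,f'$ be $1$-Lipschitz on $U$, and let $k$ be regular. For every $g$ and every $\beta$,
\[
|\cT(f,f,k)|\le11\kappa^2,\qquad|\cT(f,f',k)|\le22\kappa^2.
\]
\end{lem}
\begin{proof}
Fix $s$, and let $E(s)=\frac\beta2\E_\xi\av{(f_1-f_2)^2}$. Lemma~\ref{lem:second} gives $0\le E(s)\le\kappa$. Let $\partial_kE(s)$ be its derivative at $t=0$ when $g$ is replaced by $g+tk$. By \eqref{eq:replica},
\[
\partial_kE(s)=\tfrac{\beta^2}2\,\E_\xi\av{(f_1-f_2)^2\,[\,W_{12}+q_{12}\cdot(2x_3-x_1-x_2)\,]}.
\]
The three samples are exchangeable, so Lemma~\ref{lem:triangle} gives $\av{(f_1-f_2)^2W_{12}}=\frac13\av{y^\top Hy}$. Applying \eqref{eq:replica} to the linear perturbations given by the coordinates of $\xi$ gives
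\[
\operatorname{div}_\xi\av{(f_1-f_2)^2q_{12}}=-\beta\av{(f_1-f_2)^2\,q_{12}\cdot(2x_3-x_1-x_2)}.
\]
After integration by parts, we obtain
\begin{equation}\label{eq:key}
\partial_kE(s)=\frac{\beta^2}6\,\E_\xi\av{y^\top Hy}-\frac{\beta}{2\tau^2}\,\E_\xi\av{(f_1-f_2)^2\,\xi\cdot q_{12}}.
\end{equation}
We have $|\xi\cdot q_{12}|\le Z$ and $|f_1-f_2|\le\|x_1-x_2\|$. By Lemma~\ref{lem:second}(ii), the last term of \eqref{eq:key} has absolute value at most $5\kappa^2$.

Let $P(s)=\frac{\beta^2}6\E_\xi\av{\|y\|^2}$, which does not depend on $k$. Since $\|H\|\le1$,
\[
|\partial_kE(s)|\le P(s)+5\kappa^2.
\]
Now apply \eqref{eq:key} to the regular function $\frac12\|u\|^2$. For this function $H=I$, and the left side is $dE/ds$. Thus $P(s)\le dE/ds+5\kappa^2$. Averaging over $s\in[\mu,2\mu]$ gives
\[
|\cT(f,f,k)|=|\E_s\,\partial_kE(s)|\le\frac{E(2\mu)-E(\mu)}{\mu}+10\kappa^2\le11\kappa^2.
\]
Finally, $f_\pm=(f\pm f')/2$ are $1$-Lipschitz, and $\cT(f,f',k)=\cT(f_+,f_+,k)-\cT(f_-,f_-,k)$.
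\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $f=L_1(\cdot,\lambda)$ and $c=L_2(\cdot,\lambda)$, and use the Gibbs measure of $g=c+\sigma f$ with $\sigma\in[0,1]$. Define
\[
V(\lambda,\sigma)=-\frac1\beta\,\E\log\sum_{i\le\beta}e^{-\beta(\tL+\sigma L_1)(v_i,\lambda)},\qquad F(\lambda,\sigma)=\partial_\sigma V=\E\av f.
\]
As in \cite{kwon24,chenli}, we view the penalty as a finite difference in $\sigma$:
\begin{equation}\label{eq:fd}
\cL_\beta=F(\cdot,0),\qquad
\Gamma_\beta^\alpha=\alpha\bigl(V(\cdot,1/\alpha)-V(\cdot,0)\bigr)=\alpha\int_0^{1/\alpha}F(\cdot,\sigma)\,d\sigma .
\end{equation}
Dots denote derivatives in $\lambda$ along a fixed unit vector. By Assumption~\ref{as:main}, $f$ is regular, the functions $\dot f,\dot c,\ddot c$ are $1$-Lipschitz in $u$, and $|\dot f|,|\ddot f|\le1$.

\emph{Values.} By \eqref{eq:rules} and Lemma~\ref{lem:second}, $\partial_\sigma F=-\cE(f,f)\in[-\kappa,0]$. Hence $0\le\cL_\beta-\Gamma^\alpha_\beta\le\kappa/(2\alpha)$.

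\emph{Gradients.} At $\sigma=0$ we have $\dot F=\E\av{\dot f}-\cE(f,\dot c)$, so $\|\nabla\cL_\beta\|\le2\kappa$. For every $\sigma\in[0,1]$,
\[
\partial_\sigma\dot F=-2\cE(f,\dot f)+\cT(f,\dot c+\sigma\dot f,f).
\]
Lemma~\ref{lem:third} with $k=f$ gives $|\partial_\sigma\dot F|\le2\kappa+44\kappa^2\le46\kappa^2$. By \eqref{eq:fd}, $\|\nabla\cL_\beta-\nabla\Gamma_\beta^\alpha\|\le23\kappa^2/\alpha$.

\emph{Smoothness.} We have $\dot V=\E\av{\dot c+\sigma\dot f}$, and therefore
\[
\ddot V=\bigl[\E\av{\ddot c}-\cE(\dot c,\dot c)\bigr]+\sigma\bigl[\E\av{\ddot f}-2\cE(\dot c,\dot f)-\sigma\cE(\dot f,\dot f)\bigr].
\]
The $\sigma$-derivative of the first bracket is $-\cE(\ddot c,f)+\cT(\dot c,\dot c,f)$. Its absolute value is at most $\kappa+11\kappa^2$. The second bracket has absolute value at most $1+3\kappa$. Thus $|\ddot V(\lambda,\sigma)-\ddot V(\lambda,0)|\le16\kappa^2\sigma$, and $\nabla\Gamma_\beta^\alpha$ is $16\kappa^2$-Lipschitz. Letting $\alpha\to\infty$ gives the same bound for $\nabla\cL_\beta$.

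\emph{The limit $\beta\to\infty$.} Fix $(\lambda,\sigma,\xi,s)$. The soft minimum of $\tL+\sigma L_1$ and its Gibbs mean are both within $(\log\beta)/\beta$ of its minimum over $v_1,\dots,v_\beta$. By density, both converge to its minimum over $U$. When the minimizer is unique, which holds almost surely, compactness implies that the Gibbs measure converges weakly to the point mass at $u^\sigma$.

Dominated convergence now gives $\cL_\beta\to\cL$ and $\Gamma^\alpha_\beta\to\Gamma^\alpha$ pointwise. By the formula for $\dot V$, it also gives $\nabla\Gamma_\beta^\alpha\to\E\nabla_\lambda L^\alpha(u^*,\omega^*,\lambda)$. The gradients of both sequences are uniformly bounded and uniformly Lipschitz. By the Arzel\`a--Ascoli theorem, the limits are differentiable and the gradients converge to their gradients. All the bounds pass to the limit.
\end{proof}

\section{Proofs of Proposition~\ref{prop:fid} and Theorem~\ref{thm:lower}}

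\begin{proof}[Proof of Proposition~\ref{prop:fid}]
(i) The inequality $\tL(u^*,\lambda)\le\tL(u^\circ,\lambda)$ gives
\[
L_2(u^*,\lambda)-L_2(u^\circ,\lambda)\le\mu+h(\xi)-\xi\cdot u^\circ .
\]
The right side has mean at most $\mu+\tau w\le\gamma$. Under the growth condition, Jensen's inequality gives $|\cL-\cL^\circ|\le\E\|u^*-u^\circ\|\le(M\gamma)^{1/r}$.

(ii) For $(\lambda,\xi,s,\sigma)$ near $(\bar\lambda,0,0,0)$, compactness and uniqueness force every minimizer of $\tL+\sigma L_1$ to be near $\bar u$. By the implicit function theorem, there is a neighborhood $\mathcal N$ of this base point on which $u^\sigma$ is a $C^1$ function of $(\lambda,\xi,s,\sigma)$ with bounded derivative. At the base point, $\partial_\sigma u^\sigma=-(\nabla_u^2L_2)^{-1}\nabla_uL_1$. Hence $\nabla_\lambda L^\alpha(u^*,\omega^*,\lambda)$ is bounded for $(\lambda,\xi,s,1/\alpha)\in\mathcal N$, where we take $\mathcal N$ to be a small ball. As these arguments tend to the base point, it converges to
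\[
\nabla_\lambda L_1-\nabla^2_{\lambda u}L_2\,(\nabla_u^2L_2)^{-1}\nabla_uL_1=\nabla\cL^\circ(\bar\lambda).
\]
Take $\alpha=\kappa^3$ and let $(\lambda,\mu)\to(\bar\lambda,0)$. The probability of leaving $\mathcal N$ decays faster than any power of $\mu$, while $\|\nabla_\lambda L^\alpha\|\le1+2\alpha$ always. By \eqref{eq:danskin}, $\nabla\Gamma^\alpha(\lambda)\to\nabla\cL^\circ(\bar\lambda)$. By \eqref{eq:grad}, $\|\nabla\cL-\nabla\Gamma^\alpha\|\le23\mu\to0$.
\end{proof}

For soft-max functions, a lower bound of the same order on the first derivative appears in \cite{epasto}. We give a direct proof.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Label the points of $U$ as $u_a$, $a\in\{\pm1\}^n$. Using disjoint radial bumps of radius $1/4$, construct regular functions $f^1,\dots,f^n$ with $f^j(u_a)=c_1a_j$, where $c_1>0$ is an absolute constant. Let $t=2\gamma/(c_1n)$. For $b$ uniform in $\{\pm1\}^n$, put $g_b=t\sum_jb_jf^j$. Then $\min_Ug_b=-2\gamma$, and accuracy gives
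\[
\sum_j\E_b\int b_jf^j\,dQ_{g_b}\le-\gamma/t=-c_1n/2 .
\]
The function $g_b-tb_jf^j$ does not depend on $b_j$, so $\E_b\int b_jf^j\,dQ_{g_b-tb_jf^j}=0$. Consequently there are $b$ and $j$ for which the instance
\[
L_1=b_jf^j,\qquad L_2=g_b+(\lambda-t)L_1
\]
has $\cL^Q(0)-\cL^Q(t)\ge c_1/2$. It satisfies Assumption~\ref{as:main}, and $\operatorname{Lip}(\cL^Q)\ge c_1^2n/(4\gamma)$.

Suppose that $\nabla\cL^Q$ is $C$-Lipschitz. Since $|\cL^Q|\le c_1$ on $\R$, the descent lemma gives $|\nabla\cL^Q|^2\le4c_1C$ everywhere. Hence $C\ge c_1^3n^2/(64\gamma^2)$.

Now let $Q$ be the rule given by \eqref{eq:perturb}, which is $\gamma$-accurate by Proposition~\ref{prop:fid}. In this instance $u^\sigma(\lambda)=u^*(\lambda+\sigma)$. The limit of \eqref{eq:fd} therefore reads $\Gamma^\alpha(\lambda)=\alpha\int_0^{1/\alpha}\cL(\lambda+\sigma)\,d\sigma$. It follows that $\alpha(\Gamma^\alpha-\cL)\to\cL'/2$ everywhere, and that $\alpha(\nabla\Gamma^\alpha-\nabla\cL)\to\cL''/2$ wherever $\cL''$ exists. Since $\cL'$ is Lipschitz, its Lipschitz constant is the essential supremum of $|\cL''|$. This proves the last two claims.
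\end{proof}

\section{Proofs for Section~\ref{sec:analysis}}\label{app:alg}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
The case $\bar\zeta=0$ follows from uniqueness. If $\bar\zeta\ge\tau w$, then $8\pi\kappa\bar\zeta\ge8\pi w^2\ge4$ and the claim is trivial. Otherwise let $t=(\bar\zeta/(\tau w))^{1/2}\in(0,1)$.

Let $\varphi(\xi)=-\min_U(\tL+\sigma L_1)$, and let $e\ge0$ be the optimality gap of $v$. Take an independent $z\sim N(0,I)$, and put $\xi'=\sqrt{1-t^2}\,\xi+t\tau z$. Testing the problem at $\xi'$ with the two points $v$ and $u^\sigma$, both computed at $\xi$, gives
\[
\varphi(\xi')\ge\varphi(\xi)-e-t^2h(\xi)+t\tau\max\{z\cdot v,\ z\cdot u^\sigma\}.
\]
The pairs $(\xi',s)$ and $(\xi,s)$ have the same law. The mean of the maximum over $z$ is $\|v-u^\sigma\|/\sqrt{2\pi}$. Taking expectations yields
\[
t\tau\,\E\|v-u^\sigma\|/\sqrt{2\pi}\le\bar\zeta+t^2\tau w=2\bar\zeta .
\]
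Since $t^2\tau^2=\bar\zeta/\kappa$, squaring proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
By Lemma~\ref{lem:growth}, both $\E\|\hu-u^*\|$ and $\E\|\hw-\omega^*\|$ are at most $\sqrt{8\pi\kappa}/\alpha^2$. By \eqref{eq:grad} and \eqref{eq:danskin},
\[
\|\E G-\nabla\cL\|\le\frac{23\kappa^2}\alpha+(1+2\alpha)\frac{\sqrt{8\pi\kappa}}{\alpha^2}\le\frac{40\kappa^2}{\alpha}=\frac\epsilon2 .
\]
The optimality of $\omega^*$ shows that its gap for $\tL$ is at most $\|\omega^*-u^*\|/\alpha$. Lemma~\ref{lem:growth} with $\sigma=0$ then gives $\E\|\omega^*-u^*\|\le8\pi\kappa/\alpha$. Hence $\E\|\hw-\hu\|\le36\kappa/\alpha$. Since $\|\hw-\hu\|\le2$,
\[
\E\|G\|^2\le2+2\alpha^2\,\E\|\hw-\hu\|^2\le2+144\kappa\alpha\le146\kappa\alpha.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:multi}]
Computing $M_0$ takes two runs, each bisection stage takes two, and line~4 takes three. The choice of $N$ and the bound $R\ge\tau w$ give
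\begin{equation}\label{eq:delta}
2\le\alpha\tau\delta<4,\qquad R\delta^2\ge4\kappa/\alpha^2\ge5\zeta .
\end{equation}

\emph{The weights are positive.} Fix $s,z,z'$. For $v\in U$ and $\theta\in\R$, put
\[
P_v(\theta)=\xi_\theta\cdot v-L_2(v,\lambda)-\tfrac s2\|v\|^2+\tfrac R2\theta^2,\qquad \psi(\theta)=\max_{v\in U}P_v(\theta).
\]
Then $P_v'=\tau z_\theta\cdot v+R\theta$ and $P_v''=R-\xi_\theta\cdot v\ge0$, so $\psi$ is convex. Write $\psi_j=\psi(j\delta)$ and
\[
b_j=(\psi_{j+2}-\psi_{j+1})-(\psi_j-\psi_{j-1})\ge0 .
\]
The term $R\theta^2/2$ contributes $2R\delta^2$ to $b_j$. Each $\hat\phi_j$ lies between $\psi_j-R(j\delta)^2/2-\zeta$ and $\psi_j-R(j\delta)^2/2$. Therefore
\begin{equation}\label{eq:aj}
a_j\ge b_j+R\delta^2-2\zeta\ge b_j+3\zeta>0 .
\end{equation}

\emph{The mean.} Given $s,z,z'$, the angle $\theta$ has density $a_j/(3R\delta^2)$ on cell $j$, relative to the uniform distribution on $[0,2\pi)$. The importance weight cancels this density. So the second summand of $G$ has mean
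\[
\frac1{2\pi}\int_0^{2\pi}\E\Bigl[\frac B{c_0}\,\alpha\bigl(\nabla_\lambda L_2(\hw,\lambda)-\nabla_\lambda L_2(\hu,\lambda)\bigr)\Bigr]d\theta,
\]
where the integrand is evaluated at the fixed angle $\theta$. At a fixed angle, $\hu$ and $\hw$ are functions of $(\xi_\theta,s)$, and $z_\theta$ is an independent standard Gaussian vector. Thus $\E[B\mid\xi_\theta,s]=c_0$ whenever $\hw\ne\hu$, and the integrand vanishes otherwise. It follows that $G$ has the same mean as \eqref{eq:one}.

\emph{The second moment.} Let $\theta$ lie in cell $j$. For $v\in U$, let $e_v=\psi(\theta)-P_v(\theta)$, which is the gap of $v$ for $\tL$ at $\xi_\theta$. Convexity of $P_v$ gives
\[
\psi(\theta')\ge\psi(\theta)-e_v+P_v'(\theta)(\theta'-\theta)\qquad\text{for all }\theta'.
\]
The chord slope of $\psi$ on $[(j+1)\delta,(j+2)\delta]$ is at least its chord slope on $[\theta,(j+2)\delta]$, and hence at least $P_v'(\theta)-e_v/\delta$. In the same way, for any $\tilde v\in U$, its chord slope on $[(j-1)\delta,j\delta]$ is at most $P_{\tilde v}'(\theta)+e_{\tilde v}/\delta$. Subtracting these bounds, in either order of $v$ and $\tilde v$, gives
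\[
b_j\ge\delta\tau\,|z_\theta\cdot(v-\tilde v)|-e_v-e_{\tilde v}.
\]
Let $\rho=\|\hw-\hu\|$. We have $e_{\hu}\le\zeta$. Comparing $\hw$ with $\hu$ in the penalized problem gives $e_{\hw}\le2\zeta+\rho/\alpha$. If $B=1$, then \eqref{eq:delta} and \eqref{eq:aj} yield
\[
a_j\ge\delta\tau\rho-\rho/\alpha\ge\rho/\alpha .
\]
As $\nabla_\lambda L_2$ is $1$-Lipschitz in $u$, in all cases
\[
\|G\|\le1+\frac{3R\delta^2\alpha^2}{c_0}\le1+\frac{48R}{c_0\tau^2}.
\]
Finally, $(\E R^2)^{1/2}\le3\tau w$, so $(\E\|G\|^2)^{1/2}\le1+144\kappa/c_0\le500\kappa$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:one} and~\ref{thm:multi}]
We use the standard descent argument \cite{ghadimi}. Given $\lambda_t$, the estimate $G_t$ has bias at most $\epsilon/2$ and second moment at most $S$, where $S=S_1$ or $S=S_2$. By Theorem~\ref{thm:main},
\[
\E\cL(\lambda_{t+1})\le\E\cL(\lambda_t)-\frac\eta2\E\|\nabla\cL(\lambda_t)\|^2+\frac{\eta\epsilon^2}8+8\kappa^2\eta^2S .
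\]
Summing over $t$ gives
\[
\E\|\nabla\cL(\hat\lambda)\|^2\le\frac{2\Delta}{\eta T}+\frac{\epsilon^2}4+16\kappa^2\eta S\le\epsilon^2 .
\]
Here $T=O(\Delta\kappa^2S\epsilon^{-4})$. In the first case, $S=O(\kappa^3/\epsilon)$ and each step uses two runs. In the second, $S=O(\kappa^2)$ and each step uses $O(\log N)$ runs, with $N\le80\pi\kappa w/\epsilon$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:convex}]
Since $1/\alpha\le\mu/2$, both training objectives are $(\mu/2)$-strongly convex on $U$ and have $4$-Lipschitz gradients. Accelerated projected gradient descent has gap $O(r^2/k^2)$ after $k$ steps from initial distance $r$ to the minimizer \cite{nesterov}. Restarting it every $O(\sqrt\kappa)$ steps halves this distance. As $U$ has diameter at most $2$, accuracy $\zeta$ takes $O(\sqrt\kappa\log\alpha)$ steps. Multiply by the number of runs in Theorem~\ref{thm:multi}.
\end{proof}

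\end{document}
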